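# Strongest robust dimension-free criteria for model-equivalence with bounded data: a classification of permutation symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** What an equivalence test establishes depends on the distance being tested. We ask whether there is a strongest distance for symmetry, homogeneity or independence of bounded random vectors. The competitors are all discrepancies that are invariant under given groups of permutations of the variables and that have tests which tolerate small perturbations and need a sample size independent of the dimension. For arbitrary groups we prove a dichotomy: either there is no strongest such discrepancy, or a weighted $L_2$ distance between characteristic functions is one. The second case occurs exactly when the groups contain, outside a small fraction of the variables, a hierarchy of alternating groups of bounded complexity. For the full symmetric group a product Cauchy weight suffices, and robustness of the competing test can be replaced by uniform continuity of its discrepancy. In that case the cost of universality is doubly exponential in the competitor's sample size, and for homogeneity no method can avoid this cost.

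## 1. Introduction

A precise hypothesis of symmetry, homogeneity or independence can be written as $d=0$, and any discrepancy $d$ that vanishes exactly on the model gives the same hypothesis. This is no longer true for the equivalence problem [1]
$$
\mathcal H_0: d\ge\varepsilon\qquad\text{versus}\qquad \mathcal H_1: d<\varepsilon .
$$
Here the choice of $d$ decides what has been established when $\mathcal H_0$ is rejected.

Chen, Meintanis and Zhu [2] treat the three models by means of weighted distances between characteristic functions (CFs),
$$
\Delta^{(\mathcal M)}_{w,Z}=\int\big|D^{(\mathcal M)}_Z(t)\big|^2w(t)\,\mathrm dt, \tag{1}
$$
which are squared maximum mean discrepancies [3]. They leave the choice of the functional form of $w$ open. Liu and Gandy [4] improve the calibration of such tests and raise the problem of interpreting the margin. Other distances are studied in [5,6]. These works fix a distance and then look for a test.

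We ask the prior question: is there one testable distance whose smallness implies the smallness of every other distance that could have been tested? In a fixed dimension, CF distances with positive weights metrize weak convergence on compact sets [7], which settles the matter for continuous discrepancies. But a main attraction of (1) is that its estimation error does not grow with the dimension. We therefore require both the tests and the implications to be uniform in the dimension.

The answer depends on which relabellings of the variables are regarded as irrelevant. For bounded data and robust tests, Theorem 3.1 gives the answer for every sequence of permutation groups. It shows that whenever any criterion can do the work of all the others, a criterion of the form (1) can, and it identifies the groups for which this happens. Interchangeable variables and multilevel designs of bounded depth qualify. Cyclic shifts, networks and growing two-way arrays do not. Theorem 3.2 gives an explicit weight and margin for the symmetric group, and Theorem 3.3 shows, for homogeneity, that the doubly exponential form of this margin is optimal.

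The closest earlier work comes from three directions.

- In statistics, [8,9] show that Euclidean kernel statistics miss simple differences in high dimension. Kernels based on the $\ell_1$ distance are proposed as a remedy in [8], and the kernel of Theorem 3.2 is one of them. Our result compares it with all competitors.
- Our question is modelled on the role of the cut distance in testing graphs [10]; see [11] for a version for distributions. In the model of Goldreich and Ron [12], Chakraborty et al. [13] prove that permutation-invariant properties of binary distributions are estimable with boundedly many queries whenever they are testable with boundedly many queries. Their tests read a bounded number of entries. Ours may read whole observations, and our groups are arbitrary.
- The hierarchies that emerge are finite, approximate relatives of the tree-like infinite structures of Lachlan [14], which Braunfeld [15] connects with slow growth of orbit counts. The corresponding notion of exchangeability appears in [16]. The proofs below do not use these results.

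Section 2 sets up the comparison of criteria, and Section 3 states the results. Section 4 contains examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Population measures, symmetries and test criteria

### 2.1 Population measures

All variables take values in $[-1,1]$. For $x\in\mathbb R^p$ put $|x|=p^{-1}\sum_j|x_j|$, and for a pair $z=(x,y)$ put $|z|=|x|+|y|$. Write $\varphi$ for a CF. The models are those of [2].

- Symmetry ($\mathcal S$): $Z=X\in[-1,1]^p$ and $D_Z=\operatorname{Im}\varphi_X$.
- Homogeneity ($\mathcal H$): $Z=(X,Y)$ with independent $X,Y\in[-1,1]^p$, and $D_Z=\varphi_X-\varphi_Y$.
- Independence ($\mathcal I$): $Z=(X,Y)\in[-1,1]^p\times[-1,1]^q$ and $D_Z(t_1,t_2)=\varphi_{X,Y}(t_1,t_2)-\varphi_X(t_1)\varphi_Y(t_2)$.

A weight is a symmetric probability density $w_p$ on $\mathbb R^p$, with CF $C_p$. For independence we use $w_p(t_1)w_q(t_2)$.

The law $P$ of $Z$ has a *companion* $Q$ in the model. In the three cases it is the law of $X$ multiplied by an independent random sign, $P_X\otimes P_X$, and $P_X\otimes P_Y$. Put $\mu=P-Q$ for $\mathcal S$ and $\mathcal I$, and $\mu=P_Y-P_X$ for $\mathcal H$. Then
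$$
\Delta^{(\mathcal M)}_{w,Z}=\iint C(z-z')\,\mu(\mathrm dz)\,\mu(\mathrm dz'), \tag{2}
$$
where $C=C_p$, or $C(x,y)=C_p(x)C_q(y)$ for independence.

### 2.2 Symmetries of the variables

The dimensions range over an arbitrary set of positive integers. For each such $p$, let $G_p$ be a group of permutations of $\{1,\dots,p\}$, acting by $x\mapsto x\circ g$. For homogeneity the same permutation acts on $X$ and $Y$. For independence the group is $G_p\times G_q$.

Define *nested groups* recursively. The trivial group on one point has rank $0$. If $H$ and $H'$ are nested of rank at most $R$, then the following are nested of rank at most $R+1$:

- the direct product $H\times H'$, acting on the disjoint union of the two sets;
- for any $m\ge1$, the wreath product $H\wr\mathrm{Alt}(m)$. It acts on $m$ copies of the set of $H$, by a separate element of $H$ in each copy and an even permutation of the copies.

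The sequence $(G_p)$ is *almost nested* if for every $\varepsilon>0$ there is an $R$ with the following property. Each $G_p$ has a subgroup that preserves a set of at least $(1-\varepsilon)p$ variables and induces on it a nested group of rank at most $R$.

### 2.3 Test criteria

Fix a model $\mathcal M$ and numbers $0<\alpha<\beta<1$. A *discrepancy* is any nonnegative function $d(Z)$ of the law of $Z$, defined in all the dimensions considered. It is *invariant* if it is unchanged by the groups.

A test based on independent copies $Z_1,\dots,Z_n$ *certifies* $d<\varepsilon$ if
$$
\mathbb P(\text{reject})\le\alpha\ \text{ whenever } d(Z)\ge\varepsilon,\qquad
\mathbb P(\text{reject})\ge\beta\ \text{ whenever } P\in\mathcal M .
$$
It is *$\eta$-robust* if both bounds persist when the data are replaced by any $Z'_1,\dots,Z'_n$ in the sample space with $|Z_i-Z_i'|\le\eta$ for all $i$. The replacements may depend on the whole sample. This covers rounding and the corruption of a small fraction of the entries of each observation.

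We call $d$ *certifiable* if for each $\varepsilon>0$ there is an $n$ for which such a test exists in all dimensions. It is *robustly certifiable* if these tests can be chosen $\eta$-robust, with $\eta>0$ depending only on $\varepsilon$.

A discrepancy $d^*$ *dominates* $d$ if for each $\varepsilon>0$ there is a $\delta>0$ such that, in all dimensions,
$$
d^*(Z)<\delta\quad\Longrightarrow\quad d(Z)<\varepsilon .
$$
A test certifying $d^*<\delta$ then also certifies $d<\varepsilon$. A *strongest criterion* is an invariant, robustly certifiable discrepancy that dominates all such discrepancies.

The measure (1) is certifiable for every choice of weights. Indeed, $e_x(t)=e^{\mathrm it^\top x}$ is a unit vector in $L_2(w_p)$, so the estimator $\hat\Delta$ built from empirical CFs satisfies
$$
\mathbb E\big|\hat\Delta^{1/2}-(\Delta^{(\mathcal M)}_{w,Z})^{1/2}\big|\le3/\sqrt n .
$$
Hence the critical region $\hat\Delta\le\varepsilon/4$ works with $n=O(1/\varepsilon)$. Suppose in addition that
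$$
1-C_p(x)\le2|x| . \tag{3}
$$
Then $\|e_x-e_{x'}\|\le2|x-x'|^{1/2}$, so perturbations of size $\eta$ move $\hat\Delta^{1/2}$ by at most $8\sqrt\eta$. In this case (1) is robustly certifiable.

## 3. Specification of the strongest criterion

**Theorem 3.1.** *Let $(G_p)$ be any sequence of permutation groups, and let $\mathcal M\in\{\mathcal S,\mathcal H,\mathcal I\}$. In the setting of Section 2 the following are equivalent.*

*(i) Some certifiable discrepancy, not necessarily invariant or robustly certifiable, dominates every invariant, robustly certifiable discrepancy.*

*(ii) There are weights $w_p$, each a scale mixture of products of Cauchy densities, for which $\Delta^{(\mathcal M)}_{w,Z}$ is a strongest criterion.*

*(iii) For every $\varepsilon>0$ there is a bound, independent of $p$, on the size of any collection of $G_p$-orbits in $\{-1,1\}^p$ at mutual distance at least $\varepsilon$.*

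*(iv) The sequence $(G_p)$ is almost nested.*

*When these conditions hold, the same weights serve for all three models.*

**Remark 1.** The competing discrepancies need not be metrics, convex, or defined through kernels. The weights are constructed in (A.3) below from a scheme for sampling a few variables along the hierarchy.

**Remark 2.** The proof that (iv) implies (ii) uses the companion only as a law in the model that is close to $P$ in CF distance. It therefore also covers goodness of fit to any nonempty invariant family $\mathcal F$ of laws on the cube. If $(G_p)$ is almost nested, then $\inf_{Q\in\mathcal F}\int|\varphi_P-\varphi_Q|^2w_p$ is a strongest criterion for $\mathcal F$.

When all variables are interchangeable, we can use
$$
w_p(t)=\prod_{j=1}^p\frac{p}{\pi(1+p^2t_j^2)},\qquad C_p(x)=e^{-|x|}. \tag{4}
$$

**Theorem 3.2.** *Let each $G_p$ be the symmetric group, and use the weights (4). For every $\eta\in(0,1)$ there is a constant $A=A(\eta,\alpha,\beta)$ such that the following holds for all three models and in all dimensions. Suppose that $d$ is invariant, that some test with $n$ observations certifies $d<\varepsilon$, and that*
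$$
\Delta^{(\mathcal M)}_{w,Z}\le\exp(-e^{An}). \tag{5}
$$
*Then there is a $Z'$ with $|Z-Z'|\le\eta$ almost surely and $d(Z')<\varepsilon$. If the test is $\eta$-robust, then $d(Z)<\varepsilon$.*

Thus (4) gives a strongest criterion. It also dominates every invariant, certifiable discrepancy that is continuous under such perturbations, uniformly in the law and the dimension, whether or not its tests are robust.

The next result shows that the double exponential is not a defect of the CF approach.

**Theorem 3.3.** *Consider homogeneity with the symmetric group in dimension $p\ge2$, and let $M=\lfloor e^{p/16}\rfloor$. There is a finite family of invariant discrepancies $d_c$ and random vectors $Z_c$ with the following properties.*

*(i) For each $c$, a $(1/32)$-robust test with $O(\log p)$ observations certifies $d_c<1/4$. The implied constant depends only on $\alpha$ and $\beta$.*

*(ii) We have $d_c(Z')>1/4$ whenever $|Z'-Z_c|\le1/32$ almost surely. Nevertheless, for every weight, some $c$ has $\Delta^{(\mathcal H)}_{w,Z_c}\le1/M$.*

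*(iii) Any single test that certifies $d_c<1/4$ for all $c$ needs at least $\sqrt{(\beta-\alpha)M}$ observations.*

## 4. Examples

**Example 1.** Interchangeable variables. The spherical stable and Laplace weights of [2] do not give a strongest criterion for homogeneity, however they are rescaled with $p$. This is the phenomenon found in [8,9].

Let $X$ have independent coordinates equal to $\pm2^{-1/2}$ with equal probabilities. Let $Y$ have independent coordinates equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. All three squared Euclidean interpoint distances, divided by $p$, tend to $1$ in probability. The kernels in question are mixtures of Gaussian kernels, and $\sup_{s>0}|e^{-sa}-e^{-sb}|\le|\log(a/b)|$. Hence $\Delta^{(\mathcal H)}_{w,Z}\to0$. Yet the invariant, robustly certifiable discrepancy $\big|\mathbb E|X|-\mathbb E|Y|\big|$ equals $2^{-1/2}-1/2$.

**Example 2.** Grouped and multilevel variables. Condition (iv) holds for a bounded number of classes of interchangeable variables, and for interchangeable units that each carry a record of bounded length. It also holds for balanced multilevel designs with a bounded number of levels, such as interchangeable cells within interchangeable tissue samples. In these cases a CF distance is a strongest criterion.

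**Example 3.** Time series and networks. By Hoeffding's inequality, the orbits of $r$ independent uniform sign vectors are at mutual distance at least $1/2$ with probability at least
$$
1-r^2(\#G_p)e^{-p/8}. \tag{6}
$$
So no strongest criterion exists if $\log\#G_p=o(p)$ along a sequence $p\to\infty$. This covers the trivial group, cyclic shifts, and relabellings of the vertices of a network whose edges are the variables. By Maróti's bound [17], it also covers all primitive groups other than the alternating and symmetric groups.

**Example 4.** Arrays and deep hierarchies. A large group need not qualify. There is no strongest criterion for arrays under row and column permutations when both sides grow, however slowly one of them does. There is none for balanced hierarchies with an unbounded number of branching levels. Steps 2 and 1 in the Appendix, respectively, show that condition (iii) fails.

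## 5. Conclusions

For bounded data, permutation symmetries and robust tests with dimension-free sample sizes, the weighted CF distances contain a strongest equivalence criterion whenever one exists. A suitable weight can be read off from the symmetry of the variables.

These results concern what can be certified, and the margin (5) is too small to be a practical recommendation. For general groups we have given no rates, and we have not removed the requirement that competing tests be robust. Unbounded variables are not treated.

## References

1. Wellek S. Testing statistical hypotheses of equivalence and noninferiority. 2nd ed. CRC Press; 2010.
2. Chen F, Meintanis SG, Zhu L. Testing semiparametric model-equivalence hypotheses based on the characteristic function. arXiv:2111.00280.
3. Gretton A, Borgwardt KM, Rasch MJ, et al. A kernel two-sample test. J Mach Learn Res. 2012;13:723–773.
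4. Liu X, Gandy A. Kernel tests of equivalence. arXiv:2603.10886.
5. Hore R, Barber RF. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.
6. Bun M, Desai R, Ferreira Pinto Jr R. Testing distributions against bounded distinguishers. arXiv:2607.15645.
7. Sriperumbudur BK, Gretton A, Fukumizu K, et al. Hilbert space embeddings and metrics on probability measures. J Mach Learn Res. 2010;11:1517–1561.
8. Chakraborty S, Zhang X. A new framework for distance and kernel-based metrics in high dimensions. arXiv:1909.13469.
9. Zhu C, Shao X. Interpoint distance based two sample tests in high dimension. Bernoulli. 2021;27:1189–1211.
10. Borgs C, Chayes JT, Lovász L, et al. Convergent sequences of dense graphs I. Adv Math. 2008;219:1801–1851.
11. Coja-Oghlan A, Hahn-Klimroth M. The cut metric for probability distributions. SIAM J Discrete Math. 2021;35:1096–1135.
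12. Goldreich O, Ron D. Testing distributions of huge objects. TheoretiCS. 2023;2.
13. Chakraborty S, Fischer E, Ghosh A, et al. Testing vs estimation for index-invariant properties in the huge object model. arXiv:2412.02235.
14. Lachlan AH. $\aleph_0$-categorical tree-decomposable structures. J Symbolic Logic. 1992;57:501–514.
15. Braunfeld S. Monadic stability and growth rates of $\omega$-categorical structures. Proc Lond Math Soc. 2022;124:373–386.
16. Austin T, Panchenko D. A hierarchical version of the de Finetti and Aldous–Hoover representations. Probab Theory Related Fields. 2014;159:809–823.
17. Maróti A. On the orders of primitive groups. J Algebra. 2002;258:631–640.
18. Dixon JD, Mortimer B. Permutation groups. Springer; 1996.
19. Scott LL. Representations in characteristic $p$. Proc Sympos Pure Math. 1980;37:319–331.
20. Hsieh JT, Kane DM, Kothari PK, et al. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
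21. Blackwell D, MacQueen JB. Ferguson distributions via Pólya urn schemes. Ann Statist. 1973;1:353–355.

## Appendix

If $d$ is invariant, averaging a test over the group preserves its error bounds and its robustness. We therefore take tests of invariant discrepancies to be invariant.

Let
$$
\chi(x)=\prod_{l=1}^{\nu}\operatorname{sign}(x_{j_l}-u_l),
$$
where $\nu$ is Poisson with mean $2$, the $j_l$ are uniform on $\{1,\dots,p\}$, the $u_l$ are uniform on $[-2,2]$, and all are independent. For $x,y$ in the cube, each index $l$ contributes to $\chi(x)\chi(y)$ a factor with mean $1-|x-y|/2$. Hence
$$
e^{-|x-y|}=\mathbb E\,\chi(x)\chi(y). \tag{A.1}
$$
Removing the term $\nu=0$ shows that $e^{-|x-y|}-e^{-2}$ is positive semidefinite on the cube.

We use three facts about finite groups.

- **(G1)** For $m\ge5$, $\mathrm{Alt}(m)$ is nonabelian and simple, and it lies in every nontrivial normal subgroup of $\mathrm{Sym}(m)$. An isomorphism between the alternating groups of two sets with at least $7$ points is induced by a unique bijection of the sets [18].
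- **(G2)** A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ [17].
- **(G3)** Suppose a subgroup of a finite product of nonabelian finite simple groups projects onto every factor. Then the factors can be partitioned into classes so that the subgroup is a direct product of diagonal subgroups, one for each class, each projecting isomorphically onto every factor in its class [19].

### Proof of Theorem 3.1

The implication (ii) $\Rightarrow$ (i) is immediate.

#### (i) implies (iii)

Suppose (iii) fails. Then there is an $\varepsilon\in(0,1]$ and a sequence of dimensions with sign vectors $y_1,\dots,y_M$, $M\to\infty$, whose orbits are at mutual distance at least $\varepsilon$. Put $z_i=(3\cdot1_p+y_i)/4$. The orbits of the $2M$ points $\pm z_i$ are at mutual distance at least $\varepsilon/4$.

For $\sigma\in\{-1,1\}^M$, let $A_\sigma$ be the union of the orbits of the points $\sigma_iz_i$, and put
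$$
f_\sigma(x)=\operatorname{dist}(-x,A_\sigma)-\operatorname{dist}(x,A_\sigma).
$$
This function is odd, invariant, $2$-Lipschitz, bounded by $2$, and at least $\varepsilon/4$ on $A_\sigma$. Let $X_\sigma=\sigma_Iz_I$ with $I$ uniform. Define $Z_\sigma$ and $d_\sigma$ as follows.

- For $\mathcal S$: $Z_\sigma=X_\sigma$ and $d_\sigma=|\mathbb Ef_\sigma(X)|$.
- For $\mathcal H$: $Z_\sigma$ consists of $X_\sigma$ and an independent copy of $-X_\sigma$, and $d_\sigma=|\mathbb Ef_\sigma(X)-\mathbb Ef_\sigma(Y)|$.
- For $\mathcal I$, with $q=p$: $Z_\sigma=(\xi X_\sigma,\xi1_p)$ for an independent random sign $\xi$, and $d_\sigma=|\operatorname{Cov}(f_\sigma(X),p^{-1}\sum_jY_j)|$.

In each case $d_\sigma(Z_\sigma)\ge\varepsilon/4$.

Now draw $\sigma$ uniformly. Unless an index $I$ is repeated, the signs $\sigma_I$ in a sample are independent and uniform. So the averaged law of $n$ observations is within $2n^2/M$, in total variation, of the law of a sample from a member of $\mathcal M$. It follows that every certifiable $d^*$ satisfies $\min_\sigma d^*(Z_\sigma)\to0$.

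Choose a minimizing $\sigma$ in each dimension of the sequence. Put $d=d_\sigma$ there, and $d=0$ in other dimensions. This discrepancy is invariant and vanishes on the model. It is robustly certifiable, because its empirical version has error $O(n^{-1/2})$ and is Lipschitz in the data, uniformly in the dimension. But $d^*$ does not dominate it, so (i) fails.

#### (iii) implies (iv)

Suppose (iii) holds and (iv) fails for some $\varepsilon\in(0,1)$. Then the least possible rank tends to infinity along a sequence of dimensions. We show that it is bounded along a subsequence. Write $G=G_p$. We pass to subsequences freely, and "bounded" means bounded along the subsequence.

**Step 1: orbits and blocks.** There is a $K$ such that the $G$-orbits of variables with fewer than $p/K$ points cover at most $\varepsilon p/2$ variables. Otherwise, for any power $r$ of two, take $K\ge4r/\varepsilon$ and group the small orbits into $r$ disjoint invariant sets, each of size at least $\varepsilon p/(4r)$. The rows of a Hadamard matrix of order $r$ then give $r$ sign vectors that are fixed by $G$ and are at mutual distance at least $\varepsilon/4$. This contradicts (iii).

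Let $\Omega$ be the union of the remaining orbits, of which there are at most $K$. A sign vector on a block system of one of these orbits lifts to the orbit and extends by ones to all variables. Normalized distances shrink by a factor of at most $K$. So (iii) also holds for the action of $G$ on each such block system.

In each orbit choose a maximal chain of block systems $V_0,V_1,\dots,V_s$, running from the single block to the points. Call these the *levels*. For $v\in V_{i-1}$, let $B_v\subset V_i$ be its set of sub-blocks. Its size $m\ge2$ depends only on the level.

The length $s$ is bounded. Indeed, let $x_i$ be the sign vector on $V_i$ that equals $1$ at exactly $\lfloor m/2\rfloor$ members of each $B_v$. Its lift is at distance at least $2/3$ from every sign vector that is constant on the blocks of $V_{i-1}$. These include the orbits of $x_1,\dots,x_{i-1}$.

By maximality of the chain, the stabilizer $G_v$ acts primitively on $B_v$. We may assume that, at each level, $m$ is constant or tends to infinity. In the second case $G_v$ eventually induces at least $\mathrm{Alt}(B_v)$. Otherwise (G2) and (6) give arbitrarily many sign vectors on $B_v$ whose $G_v$-orbits are at mutual distance at least $1/2$. For each $v'$, transport them to $B_{v'}$ by a fixed element taking $v$ to $v'$. The resulting vectors on $V_i$ have $G$-orbits at mutual distance at least $1/2$, contradicting (iii).

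**Step 2: there are no large grids.** Let $V,V'$ be consecutive levels with $m\to\infty$. Suppose each $v\in V$ is assigned a subset $F(v)$ of some $G$-set, and an injection $\iota_v:B_v\to F(v)$ that misses at most one point. Suppose also that
$$
F(gv)=gF(v),\qquad \iota_{gv}(gc)=g\,\iota_v(c).
$$
We claim that the number $b$ of elements $v$ sharing the same $F(v)$ is bounded.

Suppose $b\to\infty$. For each value $F$, form a $b\times\#F$ array and place $c\in B_v$ at position $(v,\iota_v(c))$. At most one position in each row is empty. The group maps arrays to arrays by bijections of rows and of columns.

For fixed $a\ge1$, fill every array with a Hadamard matrix of order $4^a$, repeating its rows and columns as evenly as possible. This defines a sign vector $y_a$ on $V'$. After division by $(b\,\#F)^{1/2}$, the filled array has operator norm at most $2^{-a}+o(1)$. It has Frobenius norm $1$ and rank $4^a$, and so nuclear norm at most $2^a$.

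For $a<a'$, the normalized inner product of $y_a\circ g$ and $y_{a'}$ is therefore at most $1/2+o(1)$, uniformly in $g$. Their distance is at least $1/2-o(1)$. This contradicts (iii).

**Step 3: construction of a tree.** A *frame* for a $G$-set $W$ consists of a rooted tree $T$ on which $G$ acts, a $G$-invariant partition of the children of each node into *families*, and an equivariant map $\pi:W\to T$. A node lies *below* a set $S$ of nodes if it belongs to $S$ or descends from a member of $S$. A point of $W$ lies below $S$ if its image does. We require two properties.

(a) The depth of $T$, the number of families at a node, and the sizes of the fibres of $\pi$ are bounded. The sizes of the families tend to infinity uniformly.

(b) There is a constant $m_0\ge7$ such that, if $S$ is a subset of a family and $\#S\ge m_0$, then every even permutation of $S$ is induced by an element of $G$ that fixes all nodes and points not below $S$.

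Write $A_S$ for the group of all elements of $G$ that fix every node and point not below $S$.

*Extension property.* If $\pi$ extends equivariantly to a larger $G$-set, with fibres of size at most a constant $b$, then the result is again a frame.

To see this, consider the normal subgroup of $A_S$ generated by its $b!$-th powers. It fixes all new points not below $S$. Once $\#S$ exceeds some odd prime greater than $b$, it acts nontrivially on $S$. By (G1) it then induces at least $\mathrm{Alt}(S)$. So (b) holds with a larger $m_0$.

We now build a frame for the disjoint union of all levels. Start with a single node, to which the levels $V_0$ are mapped. Suppose $W$ has a frame, $V\subset W$ is a level, and the next level $V'$ is to be added. If $m$ is constant, put $\pi(c)=\pi(v)$ for $c\in B_v$ and use the extension property. Otherwise $m\to\infty$. Let $N$ be the kernel of the action of $G$ on $T\cup W$.

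*Case A: $N$ acts trivially on $V'$.* Form a chain of normal subgroups $G=N_0\ge N_1\ge\dots\ge N_t=N$ by imposing the following conditions in turn: preserve every family of depth $1$, fix every node of depth $1$, preserve every family of depth $2$, and so on. The last condition is to fix every point of $W$. By (a), the quotients at the family steps and at the last step have bounded exponent.

Fix $v\in V$. Let $i$ be the largest index for which $Y=N_i\cap G_v$ acts nontrivially on $B_v$. Then $i<t$, and $i$ does not depend on $v$. Since $Y$ is normal in $G_v$, it induces at least $\mathrm{Alt}(B_v)$. This action factors through
$$
\bar Y=Y/(Y\cap N_{i+1})\le N_i/N_{i+1}.
$$
The exponent of $\mathrm{Alt}(m)$ tends to infinity. So this step of the chain must be one that fixes the nodes of some depth $j$, and $\bar Y$ is the group induced by $Y$ on those nodes.

For a family $F$ of depth $j$, let $F^\circ$ be $F$ without the member, if any, below which $v$ lies. Property (b) gives
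$$
\prod_F\mathrm{Alt}(F^\circ)\le\bar Y\le\prod_F\mathrm{Sym}(F^\circ).
$$
Thus the derived group of $\bar Y$ is $\prod_F\mathrm{Alt}(F^\circ)$, and it maps onto $\mathrm{Alt}(B_v)$. The images of its factors are commuting normal subgroups of a nonabelian simple group. Hence exactly one factor acts nontrivially, and it maps isomorphically. Call its family $F(v)$.

By (G1), the isomorphism comes from a unique bijection $\iota_v:B_v\to F(v)^\circ$. Uniqueness makes $F(v)$ and $\iota_v$ equivariant. By Step 2, the map $\pi(c)=\iota_v(c)$ has bounded fibres, and the extension property applies.

*Case B: $N$ acts nontrivially on $V'$.* By normality and (G1), its derived group $N'$ induces $\mathrm{Alt}(B_v)$ on every $B_v$. By (G3), $V$ splits into classes such that $N'$ acts on $V'$ as a product of one diagonal alternating group for each class. By (G1), the sets $B_v$ in a class are matched by unique bijections.

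Call a maximal set of matched points a *cell*. Two points are matched exactly when they have the same stabilizer in $N'$, so $G$ permutes the cells. Let $F(v)$ be the set of cells that meet $B_v$. Step 2 shows that the classes have bounded size.

Members $v,v'$ of one class have the same image under $\pi$. If not, we may assume that $v'$ is not below $u=\pi(v)$. Let $S$ be the family of $u$ without the member, if any, below which $v'$ lies. Then $A_S$ fixes $v'$ and moves $v$ to at least $\#S$ places. All of them lie in the class of $v'$, which contradicts boundedness.

For each class, attach $F(v)$ to $\pi(v)$ as a new family of leaves, and map each point of $V'$ to its cell. Property (a) holds. The factors of $N'$ give (b) for the new families.

Now let $S$ lie in an old family. The derived group of the old $A_S$ still induces $\mathrm{Alt}(S)$. It fixes each $v$ not below $S$ and acts on $F(v)$ by even permutations. All these permutations can be cancelled by an element of $N'$, without changing the action on $T\cup W$. The corrected element fixes each such $v$ and all cells of $F(v)$, and hence all points of $B_v$. So (b) holds for the old families too.

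After boundedly many additions we have a frame for the union of all levels, and in particular for $\Omega$.

**Step 4: a nested subgroup.** Let $\Omega_u$ be the set of variables in $\Omega$ below the node $u$. Working upwards from the leaves, we find a subgroup $H_u$ of the group induced by $G$ on $\Omega$. It will fix every variable outside $\Omega_u$, and act as a nested group of bounded rank on an invariant subset containing a fraction $1-o(1)$ of $\Omega_u$. Nodes with $\Omega_u$ empty are ignored.

Let $F$ be a family of children of $u$. Choose $S\subset F$ of size $m_0$, distinct $a,b\in S$, and $h\in A_S$ with $ha=b$. For each $c\in F\setminus S$, choose $S_c\subset F$ of size $m_0$ with $c\in S_c$ and $S_c\cap S=\{a\}$. Choose $g_c\in A_{S_c}$ with $g_ca=c$.

We use the classical commutator device for producing $3$-cycles [18]. The supports of $h$ and $g_c$ in $\Omega$ meet only in $\Omega_a$, and both elements move $\Omega_a$ off itself. Direct calculation shows that $hg_ch^{-1}g_c^{-1}$ acts by
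$$
x\mapsto hx\mapsto g_cx\mapsto x\qquad(x\in\Omega_a)
$$
and fixes the rest of $\Omega$.

Identify $\Omega_b$ and $\Omega_c$ with $\Omega_a$ through $h$ and $g_c$. The commutators are then the $3$-cycles $(a\,b\,c)$ of copies of $\Omega_a$. They generate $\mathrm{Alt}(F')$, where $F'=(F\setminus S)\cup\{a,b\}$. Together with $H_a$ they generate $H_a\wr\mathrm{Alt}(F')$.

The groups obtained from different families have disjoint supports. Let $H_u$ be their product, with a trivial factor for each variable in $\pi^{-1}(u)$. By (a), the rank increases by a bounded amount. The additional fraction of variables omitted is at most $\max_Fm_0/\#F=o(1)$.

At the root we obtain a nested group of bounded rank on at least $(1-\varepsilon)p$ variables. This is the required contradiction.

#### (iv) implies (ii)

For a group $H$ on a set $\Omega$, and arrays $x=(x_1,\dots,x_r)$ and $y=(y_1,\dots,y_r)$ of vectors in $[-1,1]^\Omega$, put
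$$
\rho_H(x,y)=\min_{h\in H}\sum_{i=1}^r|x_i\circ h-y_i| .
$$
This is a pseudometric bounded by $2r$.

**Lemma A.1.** *For all $R$, $r$ and $\kappa>0$ there is an $\ell$ such that every nested group $H$ of rank at most $R$ admits a random map $\tau:\Omega\to\Omega$ with these properties:*

1. *$\tau$ is constant on each part of a nonrandom partition of $\Omega$ into at most $\ell$ parts;*
2. *$\tau(j)$ is uniform on $\Omega$ when $j$ is uniform and independent of $\tau$;*
3. *$\mathbb E\rho_H(x,x\circ\tau)\le\kappa$ for every array $x$ of $r$ vectors.*

*Proof.* We use induction on $R$. Rank $0$ is trivial. For a direct product, use the two maps side by side.

Consider $H\wr\mathrm{Alt}(m)$, and let $\tau'$ be the map for $H$. By properties 1 and 3, every array on the set of $H$ is within $\kappa$ of an array that is constant on the parts. The latter arrays have a $\kappa$-net of bounded size. So all arrays on this set fall into at most $N$ classes of $\rho_H$-diameter at most $4\kappa$, where $N$ depends only on $R,r,\kappa$.

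Choose a large integer $k$. If $m\le k^2$, apply $\tau'$ within each copy. Otherwise, divide the copies into $k$ sets whose sizes differ by at most one. Independently of $\tau'$, draw $k$ independent uniform copies. Map every copy in the $l$-th set into the $l$-th sampled copy by $\tau'$. Properties 1 and 2 are clear.

Replacing the copies by the sampled ones changes the class frequencies by at most $\sqrt{N/k}+1/k$ in expected total variation. An even permutation of the copies matches the classes outside this fraction and at most two further copies. The expected error is therefore at most
$$
5\kappa+2r\big(\sqrt{N/k}+3/k\big),
$$
which is at most $6\kappa$ for large $k$. Replacing $\kappa$ by $\kappa/6$ completes the induction. ∎

For each $r\ge1$, apply (iv) with $\varepsilon=1/(4r^2)$ and the lemma with $\kappa=1/(2r)$. Send all omitted variables to a single uniformly chosen omitted variable. Then compose on the left with an independent uniform element of $G_p$.

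This gives a random map $\tau_r$ of $\{1,\dots,p\}$ with at most $\ell_r$ values, where $\ell_r$ does not depend on $p$, such that
$$
\mathbb E\rho_{G_p}(x,x\circ\tau_r)\le1/r \tag{A.2}
$$
for all arrays of at most $r$ vectors. The vector with entries $\lambda_{r,j}=\#\tau_r^{-1}(j)/p$ has a $G_p$-invariant law, and $\mathbb E\lambda_{r,j}=1/p$.

Define $w_p$ as follows. Draw $r$ with probability $2^{-r}$, draw $\tau_r$, and then draw independent Cauchy coordinates with scales $1/p+\lambda_{r,j}$. The CF of this density is
$$
C_p(x)=e^{-|x|}\sum_{r\ge1}2^{-r}\,\mathbb E\,e^{-|x\circ\tau_r|}. \tag{A.3}
$$
It is invariant and satisfies (3). Hence $\Delta=\Delta^{(\mathcal M)}_{w,Z}$ is invariant and robustly certifiable. It remains to prove domination.

Let $d$ be invariant, and let an invariant $\eta$-robust test $\psi$ with $n$ observations certify $d<\varepsilon$. Fix $r\ge2n$ and write $\tau=\tau_r$. Apply the same map to $X$ and $Y$ for homogeneity, and independent maps for independence. Put
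$$
\delta_\tau=\iint e^{-|(z-z')\circ\tau|}\,\mu(\mathrm dz)\,\mu(\mathrm dz').
$$
Products of positive semidefinite kernels are positive semidefinite. So (2), (A.3) and the observation after (A.1) give
$$
\mathbb E\delta_\tau\le e^44^r\Delta .
$$

The map $x\mapsto(\lambda_{r,j}x_j)_{j:\lambda_{r,j}>0}$ carries $|x\circ\tau|$ to the ordinary $\ell_1$ norm. Thus $\delta_\tau$ is the squared CF distance, with standard Cauchy weight, between two laws on $[-1,1]^{2\ell_r}$, padded with zeros if necessary.

On the compact set of pairs of such laws, this distance and the Wasserstein distance $W_1$ are continuous, and both vanish only on the diagonal. So for every $\kappa>0$ there is a $B=B(\ell_r,\kappa)$ with
$$
W_1(P^\tau,Q^\tau)\le\kappa+B\delta_\tau .
$$
Here $P^\tau$ and $Q^\tau$ are the images of $P$ and its companion under $z\mapsto z\circ\tau$, and the cost is $|\cdot|$. For homogeneity, the two $X$ components are coupled identically.

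Let $\rho$ be the corresponding orbit pseudometric on samples of size $n$, and $W_\rho$ its Wasserstein distance. Apply the triangle inequality for each $\tau$, and average using (A.2). This gives
$$
W_\rho(P^n,Q^n)\le4/r+n\big(\kappa+Be^44^r\Delta\big).
$$
Choose $r$ large, then $\kappa$ small, and then $\delta>0$ small, all independently of the dimension, so that the right side is below $\eta(\beta-\alpha)$ whenever $\Delta<\delta$.

For such a law, Markov's inequality gives coupled samples $\mathbf Z\sim P^n$ and $\mathbf Z^*\sim Q^n$ with
$$
\mathbb P\big(\rho(\mathbf Z,\mathbf Z^*)>\eta\big)<\beta-\alpha .
$$
When $\rho\le\eta$, let $\mathbf Z'$ be a permuted version of $\mathbf Z^*$ nearest to $\mathbf Z$. Otherwise let $\mathbf Z'=\mathbf Z$. Then $\mathbf Z'$ is an admissible perturbation of $\mathbf Z$, and invariance of $\psi$ gives
$$
\mathbb E\psi(\mathbf Z')>\mathbb E\psi(\mathbf Z^*)-(\beta-\alpha)\ge\alpha .
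$$
Robustness forces $d(Z)<\varepsilon$. ∎

### Proof of Theorem 3.2

We perturb the data so that an invariant test can in effect use only a few randomly chosen variables. The general idea of combining symmetry with noise to obtain total variation bounds also appears in [20].

**Step 1: the perturbation.** Arrange the sample as one $n\times p$ matrix for $\mathcal S$, one $2n\times p$ matrix for $\mathcal H$, and two matrices with $n$ rows for $\mathcal I$. In the last case the construction is applied independently to both matrices.

Let $L=\lceil8/\eta\rceil$ and $K=L+1$. Let $\mathbb K$ be the grid of $K$ equally spaced points from $-1$ to $1$. A matrix with $N$ rows and entries in $\mathbb K$ has $D=K^N$ possible columns. Let $k$ be the least positive integer with
$$
\frac{16D^{3/2}}{\eta\sqrt k}\le\frac{\beta-\alpha}2 .
$$
Then $\log k=O(n)$, with a constant depending only on $\eta,\alpha,\beta$.

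Round every entry $x$ independently to $a\in\mathbb K$ with probability $h_a(x)=(1-L|x-a|/2)_+$. If $p\le2k$, do nothing more.

Otherwise, choose a uniform set of $m=\lfloor\eta p/8\rfloor$ columns and partition it by the Chinese restaurant process with parameter $D$. Thus each successive column joins an existing part with weight equal to its size, or starts a new part with weight $D$. Call the set and its partition the *design*. Independently for every row and every part, overwrite the entries in that part by a single uniform symbol from $\mathbb K$.

For a fixed design, the perturbation acts independently on the rows and moves each by at most $\eta/4+2m/p\le\eta/2$. In law it commutes with $x\mapsto-x$. It therefore maps each of the three models into itself, and it turns $Z$ into some $Z'$ with $|Z-Z'|\le\eta$.

**Step 2: few variables suffice.** An invariant test depends on a perturbed matrix only through the counts of its $D$ column types. For $p>2k$ these counts are $T+U$, where $U$ comes from the overwritten columns and $T$ from the others.

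Averaged over the partition, the overwritten columns follow a Pólya urn that starts with one ball of each of $D$ colours [21]. Hence $U$ is independent of $T$, and is uniform on the nonnegative integer vectors with sum $m$. If one unit is moved from coordinate $b$ of $U$ to another coordinate, the law changes in total variation by
$$
\mathbb P(U_b=0)=\frac{D-1}{m+D-1}\le\frac{8D}{\eta p}.
$$
So the rejection probability, averaged over $U$, is a $(4D/\eta)$-Lipschitz function of $T/(p-m)$ in the $\ell_1$ norm. With two large matrices the same holds jointly. Extend this function to all frequency vectors, keeping its Lipschitz constant and its values in $[0,1]$.

Sample $k$ of the columns that were not overwritten, without replacement. Their type frequencies differ from $T/(p-m)$ by at most $\sqrt{D/k}$ in expected $\ell_1$ norm. Their indices form a uniform $k$-tuple of distinct variables. For a matrix with at most $2k$ columns, take all the columns in random order. Let $J$ denote all the selected indices.

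The rejection probability, averaged over designs, is now within $(\beta-\alpha)/4$ of the mean of a fixed $[0,1]$-valued function of the rounded columns $J$. This holds under both $P$ and its companion $Q$. The two averaged rejection probabilities therefore differ by at most
$$
\frac{\beta-\alpha}2+n\,\mathbb E_J\sum_{a\in\mathbb K^\ell}\bigg|\int\prod_{l=1}^\ell h_{a_l}(z_{J_l})\,\mu(\mathrm dz)\bigg|, \tag{A.4}
$$
where $\ell\le4k$ is the length of $J$.

**Step 3: comparison with the CF distance.** For $u$ uniform on $[-2,2]$,
$$
h_a(x)=\mathbb E\big[f_a(u)\operatorname{sign}(x-u)\big].
$$
Here $f_a=2h_a'$ on $(-1,1)$, $f_a=2(h_a(1)+h_a(-1))$ on $(-2,-1)$, and $f_a=0$ on $(1,2)$. In particular $|f_a|\le K$. So the expectation in (A.4) is at most
$$
K^{2\ell}\bigg\{\mathbb E_{J,u}\bigg(\int\prod_{l=1}^\ell\operatorname{sign}(z_{J_l}-u_l)\,\mu(\mathrm dz)\bigg)^2\bigg\}^{1/2}.
$$

By (2) and (A.1), $\Delta^{(\mathcal M)}_{w,Z}=\mathbb E(\int\chi\,\mathrm d\mu)^2$. For independence, $\chi$ is here the product of two independent factors. For $1\le s\le p$, a factor uses exactly $s$ indices, all distinct, with probability
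$$
e^{-2}\,\frac{2^s}{s!}\prod_{i=0}^{s-1}\Big(1-\frac ip\Big)\ge e^{-2}s^{-s}.
$$
Conditioning on these events, with $s\le2k$ for each matrix, bounds (A.4) by
$$
\frac{\beta-\alpha}2+n\,e^2(2kK^4)^{2k}\big(\Delta^{(\mathcal M)}_{w,Z}\big)^{1/2}.
$$
Under (5), with $A$ large enough, this is less than $\beta-\alpha$.

Under $Q$ the rejection probability is at least $\beta$ for every design. So under $P$ it exceeds $\alpha$ for some design, and the corresponding $Z'$ has $d(Z')<\varepsilon$. If the test is $\eta$-robust, the same inequality gives $d(Z)<\varepsilon$. ∎

### Proof of Theorem 3.3

Let $c=(c_1,\dots,c_M)$ range over all lists of points in $\{-1,1\}^p$. Put $r=\lceil32\log p\rceil$ and
$$
F_c(x_1,\dots,x_r)=\min_g\frac1r\sum_{i=1}^r\min_{l\le M}|x_i\circ g-c_l| .
$$
Using independent copies of $X$ and $Y$, define
$$
d_c(Z)=\big|\mathbb EF_c(X_1,\dots,X_r)-\mathbb EF_c(Y_1,\dots,Y_r)\big| .
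$$
This discrepancy is invariant and vanishes on the model.

Estimate it by averaging over a constant number of batches of size $r$, and reject when the estimate is at most $1/8$. A perturbation of size $1/32$ changes both $d_c$ and its estimate by at most $1/32$. Since $0\le F_c\le2$, Chebyshev's inequality proves (i).

Let $Z_c=(X,Y)$, with $X$ uniform on $\{-1,1\}^p$ and $Y$ uniform on the list $c$. Then $F_c(Y_1,\dots,Y_r)=0$. Hoeffding's inequality and a union bound give
$$
\mathbb P\big(F_c(X_1,\dots,X_r)\le1/2\big)\le p!\,M^re^{-rp/8}\le p^{-p}\le1/4 .
$$
Thus $d_c(Z_c)\ge3/8$, which gives the first assertion of (ii).

Now choose $c_1,\dots,c_M$ independently and uniformly. Then $\varphi_Y$ is the empirical CF of $M$ copies of $X$. So $\mathbb E\Delta^{(\mathcal H)}_{w,Z_c}\le1/M$ for every weight, which completes (ii).

Finally, average the law of $n$ observations from $Z_c$ over this random list. Unless a position in the list is drawn twice, all $2n$ vectors are independent and uniform on $\{-1,1\}^p$. So the averaged law is within $n^2/M$, in total variation, of a sample from a homogeneous pair. A test as in (iii) rejects with probability at most $\alpha$ under the first law and at least $\beta$ under the second. Hence $n^2\ge(\beta-\alpha)M$. ∎
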